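# A Short Proof of Tight Certified Robustness for Top-$k$ Predictions via Randomized Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized smoothing protects a classifier against adversarial perturbations by adding noise to its input. Jia, Cao, Wang, and Gong (2020) derived an $\ell_2$ radius within which a label stays among the top-$k$ predictions of a Gaussian-smoothed classifier, and they showed that this radius is tight. However, their tightness proof needs two separate inductions and six auxiliary lemmas. In this work, we give a short, self-contained proof of their full result. The worst-case classifier comes from one partition lemma, whose proof removes an interval and checks two cases. The same argument shows that the sharper radius computed by their certification algorithm is tight, including in cases that their tightness theorem excludes.

## 1 Introduction

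A small, carefully chosen perturbation of an input can change the prediction of a classifier (Szegedy et al., 2014; Goodfellow et al., 2015). Certified defenses rule this out for all perturbations below a given size. One such defense is *randomized smoothing*, which ranks the labels by how often a base classifier outputs them on noisy copies of the input. For Gaussian noise, Cohen et al. (2019) found the optimal certified radius for the highest-ranked label.

Many systems return $k$ labels rather than one. For this setting, Jia et al. (2020) proved a result in two parts. First, a label $l$ remains in the top $k$ under every perturbation of norm less than a radius $R_l$. Second, no larger radius follows from the same bounds on the label probabilities.

Nearly all the work lies in the second part. It requires one base classifier under which $k$ labels overtake $l$ simultaneously, although they all compete for the same region of the input space. Jia et al. split these labels into two groups at a minimizing index and run a different induction on each group. Both inductions compare likelihood ratios across regions and track the positions of the regions already used.

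We replace this construction with one short induction. The key is to maintain an inequality for *every subset* of labels. We give any one label the rightmost interval that meets its demand, delete that interval, and close the gap. Each inequality for the remaining labels is then one of the inequalities we started with. This step needs no ordering or grouping of the labels, no record of earlier intervals, and no property of the Gaussian distribution.

This paper makes two contributions:

- **Proof.** We prove the certified radius and its tightness at full strength, using only elementary calculus and probability.
- **Extension.** We show that the radius used in practice is tight without the assumption that the $k+1$ relevant probability bounds sum to at most one.

## 2 Certified Radius for Top-$k$ Predictions and Its Tightness

Let $f$ be a measurable base classifier, deterministic or randomized, from $\mathbb{R}^d$ to $\{1,\dots,c\}$. Let $1\le k<c$, $\sigma>0$, and $\epsilon\sim\mathcal N(0,\sigma^2I)$. The smoothed classifier $g_k(\mathbf x)$ outputs $k$ labels $i$ for which $\Pr(f(\mathbf x+\epsilon)=i)$ is largest, with ties broken by any rule.

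Fix an example $\mathbf x$ and a label $l$, and let $\Gamma=\{1,\dots,c\}\setminus\{l\}$. Given numbers $\underline{p_l},\overline p_i\in[0,1]$, we call $f$ *consistent* if
$$
\Pr(f(\mathbf x+\epsilon)=l)\ge\underline{p_l}\quad\text{and}\quad \Pr(f(\mathbf x+\epsilon)=i)\le\overline p_i\ \text{ for all } i\in\Gamma. \tag{1}
$$
Let $b_1,\dots,b_k\in\Gamma$ be $k$ labels with the largest upper bounds, indexed so that $\overline p_{b_1}\le\dots\le\overline p_{b_k}$. Write $\overline p_{S_t}=\overline p_{b_1}+\dots+\overline p_{b_t}$ and define
$$
D(r)=\Phi\Big(\Phi^{-1}(\underline{p_l})-\frac r\sigma\Big)-\min_{1\le t\le k}\frac1t\,\Phi\Big(\Phi^{-1}(\overline p_{S_t})+\frac r\sigma\Big). \tag{2}
$$
Here $\Phi$ is the standard Gaussian distribution function, with $\Phi^{-1}(0)=-\infty$ and $\Phi^{-1}(u)=+\infty$ for $u\ge1$. The *certified radius* $R_l$ is the unique solution of $D(R_l)=0$. The following two theorems form the main result of Jia et al. (2020).

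**Theorem 1 (Certified Radius).** *If $f$ is consistent and $\|\delta\|_2<R_l$, then $l\in g_k(\mathbf x+\delta)$.*

*Proof.* The proof is given in Appendix A. ∎

**Theorem 2 (Tightness).** *Suppose that*
$$
\text{(i) }\ \underline{p_l}+\sum_{j=1}^k\overline p_{b_j}\le1\qquad\text{and}\qquad\text{(ii) }\ \underline{p_l}+\sum_{i\in\Gamma}\overline p_i\ge1 .
$$
*For every $\delta$ with $\|\delta\|_2>R_l$, there is a consistent deterministic base classifier $f^*$ whose smoothed classifier satisfies $l\notin g_k(\mathbf x+\delta)$.*

*Proof.* We outline the argument, and Appendix B gives it in full. Projecting along $\delta$ turns the input space into the unit interval. Probability before the perturbation becomes length, and probability after it becomes the integral of a density. Label $l$ receives the final segment, of length $\underline{p_l}$. The inequality $D(\|\delta\|_2)<0$ says that any $t$ of the labels $b_j$, pooling their lengths into an initial segment, collect more than $t$ times the perturbed probability of $l$. A partition lemma converts these pooled guarantees into disjoint regions, one per label, so that every $b_j$ beats $l$. ∎

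Three remarks clarify the scope of these statements.

- If $\underline{p_l},\overline p_{b_1}\in(0,1)$, then $D$ is continuous and strictly decreasing, with limits $1$ at $-\infty$ and $-1/k$ at $+\infty$. Hence $R_l$ exists and is unique.
- For all values of the bounds, $D$ is nonincreasing. So whenever it has a unique zero $R_l$, it is positive to the left of $R_l$ and negative to the right. Our proofs use only the sign of $D(\|\delta\|_2)$. They therefore also cover boundary cases without a unique zero, with the conditions on $\delta$ read as $D(\|\delta\|_2)>0$ and $D(\|\delta\|_2)<0$, respectively.
- The proofs allow every dimension $d\ge1$, negative $R_l$, and $\delta=0$.

## 3 Tightness of Certification in Practice

Estimated bounds need not satisfy assumption (i). For this reason, the CERTIFY algorithm of Jia et al. replaces $\overline p_{S_t}$ by $\min(\overline p_{S_t},1-\underline{p_l})$. Let $D^*$ be the function (2) after this replacement. Their algorithm approximates its zero $R_l^*$. Our proof shows that this radius is optimal whether or not (i) holds.

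**Proposition 1.** *If $D^*(\|\delta\|_2)>0$, then $l\in g_k(\mathbf x+\delta)$ for every consistent base classifier. If (ii) holds and $D^*(\|\delta\|_2)<0$, then $l\notin g_k(\mathbf x+\delta)$ for some consistent deterministic base classifier.*

*Proof.* The proof is given in Appendix C. ∎

**The remaining assumption:** If (ii) fails, the upper bounds already force label $l$ to have probability at least $1-\sum_{i\in\Gamma}\overline p_i$. Raising $\underline{p_l}$ to this value restores (ii) and does not change the set of consistent classifiers.

**An example:** The BinoCP estimator of Jia et al. sets $\overline p_i=1-\underline{p_l}$ for all $i\in\Gamma$. For $k\ge2$ and $\underline{p_l}\in(0,1)$, these bounds satisfy (ii) but violate (i). Writing $q=\Phi(\Phi^{-1}(\underline{p_l})-r/\sigma)$, we have $D^*(r)=q-(1-q)/k$. The optimal radius for these bounds is thus
$$
R_l^*=\sigma\Big(\Phi^{-1}(\underline{p_l})-\Phi^{-1}\big(\tfrac1{k+1}\big)\Big).
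$$

## 4 Related Work

### 4.1 Randomized smoothing

Cao & Gong (2017) and Liu et al. (2018) used random noise as an empirical defense. Lecuyer et al. (2019) obtained a certificate through differential privacy. Cohen et al. (2019) obtained the tight top-1 certificate from the lemma of Neyman & Pearson (1933), and Jia et al. (2020) extended it to top-$k$ predictions. Later, Jia et al. (2022a) proved an almost tight $\ell_0$ certificate for a discrete smoothing scheme, and Jia et al. (2022b) extended the Gaussian certificate to multi-label classifiers. We know of no earlier proof of Theorem 2 other than the original.

Our proof of Theorem 1 is the averaging argument of Jia et al. (2020), condensed and put in contrapositive form as in Jia et al. (2022b). For Theorem 2, the half-space assigned to $l$ and the use of continuity to select slabs also come from Jia et al. (2020). The simplification comes from the subset invariant and the rule of taking the rightmost admissible interval.

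### 4.2 Partitions with prescribed masses

Removing a sliding interval and recursing is an established technique. Gonzalez & Sahni (1978) and Ebenlendr & Sgall (2009) use a form of it for preemptive scheduling on machines of different speeds. Beiglböck & Juillet (2016, Proposition 2.7 and Lemma 2.8) build martingale couplings by repeatedly removing the mass between two quantiles while preserving the convex order. Candogan & Strack (2023) construct related laminar partitions in information design.

Our Lemma 2 is a one-sided variant of these constructions, with a hypothesis in the style of Hall (1935). We do not claim the technique as new. We prove the lemma directly and use none of these results.

## 5 Conclusion

The tight top-$k$ certificate rests on two facts. The Neyman–Pearson inequality limits the probability that any set of labels can gain, and a partition lemma shows that these limits are the only obstruction. This gives a short proof of the theorems of Jia et al. (2020) and shows that the radius targeted by their algorithm is optimal. A natural next question is whether a similar subset condition determines the optimal certificate for multi-label base classifiers.

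## A Proof of Theorem 1

Write $\delta=r\mathbf v$, where $r=\|\delta\|_2$ and $\mathbf v$ is a unit vector (arbitrary if $\delta=0$). Let $\mathbf X=\mathbf x+\epsilon$ and $\mathbf Y=\mathbf x+\delta+\epsilon$. For $\mathbf z\in\mathbb R^d$ and $u\ge0$, define
$$
U(\mathbf z)=\Phi\Big(-\frac{\mathbf v^T(\mathbf z-\mathbf x)}{\sigma}\Big),\qquad G(u)=\Phi\Big(\Phi^{-1}(u)+\frac r\sigma\Big).
$$
Since $-\mathbf v^T\epsilon/\sigma$ is standard Gaussian, $U(\mathbf X)$ is uniform on $(0,1)$ and $U(\mathbf Y)$ has distribution function $G$. The density of $U(\mathbf Y)$ on $(0,1)$ is the nonincreasing function
$$
h(u)=G'(u)=\exp\Big(-\frac r\sigma\Phi^{-1}(u)-\frac{r^2}{2\sigma^2}\Big).
$$
Dividing the two Gaussian densities shows that the likelihood ratio of $\mathbf Y$ to $\mathbf X$ at $\mathbf z$ is $h(U(\mathbf z))$.

Set $w=1-\underline{p_l}$ and $\theta=\min_{1\le t\le k}G(\overline p_{S_t})/t$. By the symmetry of $\Phi$, Equation (2) becomes
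$$
D(r)=1-G(w)-\theta. \tag{3}
$$

**Lemma 1 (Neyman–Pearson).** *Let $S$ be a set of labels. If $\Pr(f(\mathbf X)\in S)\le u$, then $\Pr(f(\mathbf Y)\in S)\le G(u)$.*

*Proof.* The case $u\ge1$ is trivial, and the case $u=0$ holds because the laws of $\mathbf X$ and $\mathbf Y$ have the same null sets. Let $0<u<1$. As $h$ is nonincreasing, every $\mathbf z$ satisfies
$$
\big(\Pr(f(\mathbf z)\in S)-\mathbb I(U(\mathbf z)\le u)\big)\,\big(h(U(\mathbf z))-h(u)\big)\le0 .
$$
Integrating against the law of $\mathbf X$ gives
$$
\Pr(f(\mathbf Y)\in S)-G(u)\le h(u)\big(\Pr(f(\mathbf X)\in S)-u\big)\le0.\qquad∎
$$

*Proof of Theorem 1.* Let $q_i=\Pr(f(\mathbf Y)=i)$. Lemma 1 with $S=\Gamma$ and $u=w$ gives $q_l\ge1-G(w)$.

Suppose $l\notin g_k(\mathbf x+\delta)$. Then some $k$ labels $i\in\Gamma$ have $q_i\ge q_l$. The $j$th smallest of their upper bounds is at most $\overline p_{b_j}$. So for each $t\le k$, the $t$ of them with the smallest upper bounds form a set $S$ with $\Pr(f(\mathbf X)\in S)\le\overline p_{S_t}$. By Lemma 1,
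$$
t\,q_l\le\Pr(f(\mathbf Y)\in S)\le G(\overline p_{S_t}). \tag{4}
$$
Hence $1-G(w)\le q_l\le\theta$. By (3), $D(r)\le0$, which contradicts $r<R_l$. ∎

## B Proof of Theorem 2

We keep the notation of Appendix A. The construction of $f^*$ rests on the following lemma, which is proved in Appendix B.1.

**Lemma 2 (Partition).** *Let $\eta\ge0$ be integrable on $[0,\infty)$. For each $i$ in a finite set $L$, let $a_i\ge0$ be a length and $m_i\ge0$ a demand. Write $a(S)=\sum_{i\in S}a_i$ and $m(S)=\sum_{i\in S}m_i$, and suppose that*
$$
\int_0^{a(S)}\eta\ \ge\ m(S)\qquad\text{for every }S\subseteq L. \tag{5}
$$
*Then $[0,a(L))$ can be partitioned into Borel sets $\mathcal C_i$, $i\in L$, possibly empty, such that $\mathcal C_i$ has length $a_i$ and $\int_{\mathcal C_i}\eta\ge m_i$.*

*Proof of Theorem 2.* Let $\eta=h$ on $(0,w)$ and $\eta=0$ elsewhere. Take $L=\Gamma$ and $a_i=\overline p_i$. Let $m_i=\theta$ for $i\in\{b_1,\dots,b_k\}$ and $m_i=0$ otherwise.

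Condition (5) is trivial if $S$ contains none of the $b_j$. If it contains exactly $t\ge1$ of them, then $a(S)\ge\overline p_{S_t}$, and also $w\ge\overline p_{S_t}$ by (i). Therefore
$$
\int_0^{a(S)}\eta=G\big(\min(a(S),w)\big)\ge G(\overline p_{S_t})\ge t\theta=m(S). \tag{6}
$$
Lemma 2 now gives a partition $(\mathcal C_i)_{i\in\Gamma}$ of $[0,a(\Gamma))$. This interval contains $[0,w)$ by (ii), so we may define
$$
f^*(\mathbf z)=\begin{cases}l,&\text{if }U(\mathbf z)\ge w,\\ i,&\text{if }U(\mathbf z)\in\mathcal C_i\cap[0,w).\end{cases}
$$
Since $U(\mathbf X)$ is uniform, $\Pr(f^*(\mathbf X)=l)=\underline{p_l}$ and $\Pr(f^*(\mathbf X)=i)\le\overline p_i$ for $i\in\Gamma$. Thus $f^*$ is consistent.

Finally, $r>R_l$ gives $D(r)<0$. By (3), every $j\le k$ satisfies
$$
\Pr(f^*(\mathbf Y)=b_j)=\int_{\mathcal C_{b_j}}\eta\ \ge\ \theta\ >\ 1-G(w)=\Pr(f^*(\mathbf Y)=l).
$$
So $k$ labels are strictly more likely than $l$, and $l\notin g_k(\mathbf x+\delta)$. ∎

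### B.1 Proof of Lemma 2

We use induction on $|L|$, the case $L=\emptyset$ being trivial. Pick any $i\in L$ and let $J=L\setminus\{i\}$.

**Choosing an interval:** The function $W(s)=\int_s^{s+a_i}\eta$ is continuous, and $W(0)\ge m_i$ by (5). Let $y$ be the largest point of $[0,a(J)]$ with $W(y)\ge m_i$, and set $\mathcal C_i=[y,y+a_i)$. By continuity, $W(y)=m_i$ if $y<a(J)$.

**Closing the gap:** Let $T(u)=u$ for $u<y$ and $T(u)=u+a_i$ for $u\ge y$. Then $T$ is a length-preserving bijection from $[0,a(J))$ onto $[0,a(L))\setminus\mathcal C_i$. We check (5) for $\eta\circ T$ and each $S\subseteq J$. If $a(S)\le y$, then
$$
\int_0^{a(S)}\eta\circ T=\int_0^{a(S)}\eta\ \ge\ m(S).
$$
If $a(S)>y$, then $y<a(J)$, so $W(y)=m_i$ and
$$
\int_0^{a(S)}\eta\circ T=\int_0^{a(S\cup\{i\})}\eta\;-\;m_i\ \ge\ m(S).
$$
The induction hypothesis, applied to $\eta\circ T$ and $J$, partitions $[0,a(J))$. The images of its parts under $T$, together with $\mathcal C_i$, form the required partition. ∎

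## C Proof of Proposition 1

Let $s_t=\min(\overline p_{S_t},w)$ and $\theta^*=\min_{1\le t\le k}G(s_t)/t$, so that $D^*(r)=1-G(w)-\theta^*$.

For the first claim, the set $S$ in (4) does not contain $l$, so it also satisfies $\Pr(f(\mathbf X)\in S)\le w$. Hence (4) holds with $G(s_t)$ on the right. Thus $l\notin g_k(\mathbf x+\delta)$ implies $1-G(w)\le q_l\le\theta^*$, that is, $D^*(r)\le0$.

For the second claim, repeat the proof of Theorem 2 with $\theta^*$ and $D^*$ in place of $\theta$ and $D$. Assumption (i) was used only in (6), which now reads
$$
\int_0^{a(S)}\eta=G\big(\min(a(S),w)\big)\ge G(s_t)\ge t\theta^*=m(S).
$$
This follows from $a(S)\ge\overline p_{S_t}$ alone, and the rest of the proof is unchanged. ∎
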